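# Total Variation Denoising by the Non-Stationary Augmented Lagrangian Method: Level Lines and Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Augmented Lagrangian Method (Bregman iteration) for total variation denoising, with arbitrary step sizes of divergent sum. Under the source condition, its multipliers are known to converge weakly for exact data. We prove that they converge in the $L^2$-norm if the image has finitely many gray values, on every bounded open set. Finiteness cannot be dropped. On a suitable planar domain, which is not Lipschitz, every sequence of step sizes admits an image that satisfies the source condition, although the multipliers keep a fixed distance from all source elements.

For the iterates we prove an asymptotic local maximum principle. It holds on planar Lipschitz domains for all bounded images of bounded variation, with noisy data and a suitable stopping index, and needs no source condition. It yields locally uniform convergence where the image is continuous, and Hausdorff convergence of all but countably many level lines. Under the source condition we also obtain a uniform rate for Hölder continuous planar images. These results carry over to the inverse total variation flow.

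## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let

$$J(u)=\sup\Big\{\int_\Omega u\,\operatorname{div}\varphi\;:\;\varphi\in C_c^1(\Omega,\mathbb R^d),\ |\varphi|\le1\Big\}$$

be the total variation on $L^2(\Omega)$. We are given data $g^\delta$ with $\|g^\delta-g\|\le\delta$, and we consider two tasks. One is to recover the image $g$ together with its level lines. The other is to evaluate the unbounded operator $\partial J$ at $g$, which formally means computing the curvature $-\operatorname{div}(\nabla g/|\nabla g|)$. The *Augmented Lagrangian Method* (ALM) produces candidates for both.

**Algorithm 1.1** (the ALM). Set $p_0^\delta=0$. Given step sizes $\tau_n>0$, define for $n\ge1$

$$u_n^\delta=\operatorname*{argmin}_{u\in L^2(\Omega)}\Big(\frac{\tau_n}2\|u-g^\delta\|^2+J(u)-\langle p_{n-1}^\delta,u\rangle\Big),\qquad p_n^\delta=p_{n-1}^\delta+\tau_n(g^\delta-u_n^\delta).\tag{1}$$

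The first step is the Rudin–Osher–Fatemi (ROF) model [19]. The whole scheme is the Bregman iteration of [17], and its continuous limit is the inverse total variation flow [6, 7].

Frick and Scherzer [12] analyzed the ALM for general convex functionals. Their model was the quadratic theory of stable evaluation of unbounded operators [13], and they singled out the dual variables as the likely key to further progress. Their results concern the Bregman distance for the iterates and the weak topology for the multipliers. Later work added the discrepancy principle [11] and rates of lower and higher order [10, 20].

For the total variation, such statements settle neither task. A small Bregman distance does not exclude thin artifacts of full contrast, and stable evaluation requires convergence in norm.

We first describe our results on the multipliers. They form a proximal point sequence, so for exact data they converge weakly if $\partial J(g)\neq\emptyset$ [18]. For quadratic functionals they converge in norm. For general convex functionals they need not, by the examples of Baillon [2] and Güler [14], which use functions on $\ell^2$ designed for the purpose. Bruck's criterion for norm convergence [5] requires an even functional, and the dual functional of (1) is not even.

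We show that the number of gray values matters. If $g$ takes finitely many values and $\partial J(g)\ne\emptyset$, the multipliers converge in norm on every $\Omega$ (Theorem 6.1). If the values form a null sequence, Baillon's phenomenon can occur for the ordinary isotropic total variation on a planar, non-Lipschitz domain (Theorem 6.2). No step sizes fixed in advance prevent this. A single ROF step with $\tau_1\to\infty$, in contrast, always evaluates $\partial J(g)$ in norm. So iterating can destroy the stable evaluation property.

For the ROF model, Hausdorff convergence of level lines was proved under the source condition by Chambolle, Duval, Peyré and Poon [8], and extended to inverse problems in [16]. Iglesias and Mercier [15] removed the source condition for characteristic functions and for noise-free data. These proofs rest on norm convergence of the subgradients or on comparison arguments for a single ROF step. Neither tool is at hand for the ALM.

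We argue instead that an artifact cannot be isolated, because every separated part of a level set must be supported by the data. An artifact therefore has to be attached to a true feature by a filament, and in the plane the residual is too small to accommodate one. On planar Lipschitz domains this rules out a Gibbs phenomenon for every bounded image of bounded variation, provided the iteration is stopped suitably (Theorem 4.2). In three dimensions we need the source condition and uniformly small noise.

## 2. Basic Definitions

This section fixes the notation and lists the known facts that we use.

**Assumption 2.1.** The step sizes satisfy $t_n:=\tau_1+\dots+\tau_n\to\infty$, and $t_0=0$.

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and omit the index for $r=2$. Suprema, infima and the oscillation $\operatorname{osc}=\sup-\inf$ of functions are essential ones. Balls $B_R(x)$ are intersected with $\Omega$. The sequences for $g^\delta=g$ are denoted by $u_n$ and $p_n$.

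Let $\mathcal C=\partial J(0)$, and let $\Pi$ be the projection onto this closed convex set. Its elements have mean zero. For $p\in\mathcal C$ put

$$D_p(v)=J(v)-\langle p,v\rangle\ge0,\qquad D_p(F)=D_p(\chi_F)=\operatorname{Per}(F)-\int_Fp ,$$

where the perimeter is relative to $\Omega$.

**Definition 2.2.** A set $F\subset\Omega$ is *$p$-tight* if $D_p(F)=0$. The image $g$ satisfies the *source condition* if $\partial J(g)\neq\emptyset$. The elements of $\partial J(g)$ are called *source elements*.

- For $\tau>0$ one has
$$p\in\partial J(v)\iff p\in\mathcal C\text{ and }D_p(v)=0\iff p=\Pi(p+\tau v).\tag{2}$$
- The functional $D_p$ is sublinear, lower semi-continuous and invariant under addition of constants. The coarea formula and the submodularity of the perimeter [1, Chap. 3] give
$$D_p(v\vee w)+D_p(v\wedge w)\le D_p(v)+D_p(w).\tag{3}$$
- The optimality condition in (1) is $p_n^\delta\in\partial J(u_n^\delta)$. Hence $p_n^\delta=\Pi(p^\delta_{n-1}+\tau_ng^\delta)$. As $\Pi$ is nonexpansive,
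$$\|p_n^\delta-p_n\|\le t_n\delta,\qquad\|p_n-p^\dagger\|\le\|p_{n-1}-p^\dagger\|\quad\text{for }p^\dagger\in\partial J(g).\tag{4}$$
- Güler's inequality ([14, Lem. 2.2], [12, Prop. 5.1]), started at an index $m<n$, states that for all $p\in\mathcal C$ and $T=t_n-t_m$
$$T^2\|u_n^\delta-g^\delta\|^2\le2T\langle p_n^\delta-p,g^\delta\rangle+\|p-p_m^\delta\|^2-\|p-p_n^\delta\|^2.\tag{5}$$

Take $m=0$ in (5), and use $\langle p_n^\delta,g\rangle\le J(g)$ and Young's inequality. This gives

$$t_n^2\|u_n^\delta-g^\delta\|^2\le2t_nD_p(g)+\|p\|^2+t_n^2\delta^2\qquad\text{for all }p\in\mathcal C.\tag{6}$$

## 3. Level Sets and Monotonicity

In this section we compare the means of the iterates and of the data on tight sets.

**Lemma 3.1.**

*(i) If $p\in\partial J(v)$, then $\{v>s\}$ and $\{v\ge s\}$ are $p$-tight for every $s\in\mathbb R$.*

*(ii) If $F$ is $p_n^\delta$-tight, then $\int_Fu_n^\delta\le\int_Fg^\delta\le\int_Fu_{n+1}^\delta$.*

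*Proof.* Part (i) is standard, cf. [8]. By the coarea formula, $0=D_p(v)=\int_{\mathbb R}D_p(\{v>s\})\,ds$. This proves the claim for almost every $s$. Monotone approximation of the level and lower semi-continuity give the rest.

For (ii), we have $\int_Fp^\delta_{n\pm1}\le\operatorname{Per}(F)=\int_Fp_n^\delta$. Now insert the update rule in (1). □

**Proposition 3.2.** *For every convex $\Phi:\mathbb R\to\mathbb R$ and $n\ge1$,*

$$\int_\Omega\Phi(u_n^\delta)\le\int_\Omega\Phi(u_{n+1}^\delta)\le\int_\Omega\Phi(g^\delta).$$

*In particular, if $g^\delta$ is bounded, then*

$$\inf g^\delta\le u_n^\delta\le\sup g^\delta\qquad\text{and}\qquad\|p_n^\delta\|_\infty\le t_n\operatorname{osc}g^\delta.\tag{7}$$

*Proof.* For $F=\{u_n^\delta>s\}$, Lemma 3.1 gives

$$\int_\Omega(u_n^\delta-s)_+\le\int_F(g^\delta-s)\le\min\Big\{\int_\Omega(g^\delta-s)_+,\int_\Omega(u_{n+1}^\delta-s)_+\Big\}.$$

All iterates have the same mean as $g^\delta$, so the same comparison holds for $(s-\cdot)_+$. Every convex function is an affine function plus a superposition of these two kinds. □

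We do not claim the global maximum principle in (7) as new; compare the study of the inverse total variation flow in [9]. Our aim is to localize it.

## 4. Convergence Analysis

In this section and the next, $\Omega$ is a connected Lipschitz domain and $d\ge2$. By the relative isoperimetric inequality there is $\kappa>0$ with $\operatorname{Per}(F)\ge\kappa|F|^{1-1/d}$ whenever $|F|\le|\Omega|/2$. We set

$$c=\min\big\{|\Omega|/2,\ (\kappa/(16d))^d\big\}.$$

**Proposition 4.1.** *Let $g\in L^\infty(\Omega)$, $\varepsilon>0$, $0<R\le1$ and $\Lambda\ge0$. Assume that*

*(i) $p_n^\delta=b+e$ with $\|b\|_\infty\le\Lambda$ and $\|e\|_d\le\kappa/4$,*

*(ii) $\|g^\delta-g\|_\infty\le\varepsilon$ or $\Lambda\|g^\delta-g\|_d\le\kappa\varepsilon/2$,*

*(iii) $\|u_n^\delta-g\|^2\le c\,\varepsilon^2R\,(\Lambda+1/R)^{1-d}$.*

*Then for every $x\in\overline\Omega$*

$$\boxed{\inf_{B_{2R}(x)}g-\varepsilon\le u_n^\delta\le\sup_{B_{2R}(x)}g+\varepsilon\quad\text{a.e. in }B_R(x).}\tag{8}$$

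*Proof.* By symmetry it suffices to prove the upper bound. Let $p=p_n^\delta$, $s=\sup_{B_{2R}(x)}g+\varepsilon$ and $A=\{u_n^\delta>s\}$.

We use two inequalities. By (i) and the isoperimetric inequality,

$$D_p(F)\ge\big(\tfrac34\kappa-\Lambda|F|^{1/d}\big)|F|^{1-1/d}\qquad\text{if }|F|\le c.\tag{9}$$

Since $A$ is $p$-tight, the product rule gives, for every Lipschitz function $0\le\psi\le1$,

$$D_p(\psi\chi_A)\le D_p(\psi\chi_A)+D_p((1-\psi)\chi_A)\le2\int_A|\nabla\psi|.\tag{10}$$

First we find a shell that $A$ does not meet. The argument is the differential inequality from the classical density estimates for minimal sets.

Let $M=\lfloor R\Lambda\rfloor+1$ and $h=R/M$, so that $\Lambda h<1$ and $h\ge(\Lambda+1/R)^{-1}$. Chebyshev's inequality and (iii) give

$$|A\cap B_{2R}(x)|\le cRh^{d-1}\le c.$$

Divide $B_{2R}(x)\setminus B_R(x)$ into $M$ shells of width $h$. In one of them $A$ has measure at most $ch^d$. Let $\rho$ be its middle radius, and put

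$$U_r=\big\{y:\big||y-x|-\rho\big|<r\big\},\qquad V(r)=|A\cap U_r|,\qquad0<r\le h/2.$$

Letting $\psi\to\chi_{U_r}$ in (10) gives $D_p(A\cap U_r)\le2V'(r)$ for almost every $r$. Moreover $\Lambda V^{1/d}\le c^{1/d}\le\kappa/4$. Hence (9) yields $V'\ge\frac\kappa4V^{1-1/d}$. If $V(h/4)$ were positive, integration would give

$$V(h/2)^{1/d}>\kappa h/(16d)\ge c^{1/d}h,$$

contrary to the choice of the shell. Thus $V(h/4)=0$.

Now consider $F=A\cap B_\rho(x)$. We have $\chi_F=\psi\chi_A$ for a cut-off function $\psi$ whose gradient vanishes outside $U_{h/4}$. By (10), $F$ is $p$-tight. Suppose that $|F|>0$. Then (9) gives $\Lambda|F|^{1/d}\ge3\kappa/4$, and Lemma 3.1(ii) gives

$$\varepsilon|F|<\int_F(u_n^\delta-g)\le\int_F(g^\delta-g).$$

It follows that $\|g^\delta-g\|_\infty>\varepsilon$ and $\Lambda\|g^\delta-g\|_d>\varepsilon\Lambda|F|^{1/d}\ge3\kappa\varepsilon/4$. This contradicts (ii). So $F$ is a null set, and it contains $A\cap B_R(x)$. □

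We come to the main theorem of this section. Let $g_k$ be data with $\delta_k=\|g_k-g\|$. Choose stopping indices $n(k)$ with $T_k:=t_{n(k)}\to\infty$, and let $v_k$ be the $n(k)$-th iterate for the data $g_k$.

**Theorem 4.2.** *Let $g\in BV(\Omega)\cap L^\infty(\Omega)$, and assume one of the following:*

*(a) $d=2$ and $\delta_kT_k\to0$;*

*(b) $d=2$, $\delta_k^2T_k\to0$ and $\|g_k-g\|_\infty\to0$;*

*(c) $d=3$, $g$ satisfies the source condition, $\delta_kT_k\to0$ and $\|g_k-g\|_\infty\to0$.*

*Then for all $\varepsilon>0$ and $R\in(0,1]$, the iterates $v_k$ with large $k$ satisfy (8) for every $x\in\overline\Omega$. In particular, if $g$ is continuous on a relatively open subset of $\overline\Omega$, then $v_k\to g$ in $L^\infty$ on each of its compact subsets.*

*Proof.* We first show that

$$T_k^{d-1}\|v_k-g\|^2\to0.\tag{11}$$

In all three cases $T_k^{d-1}\delta_k^2\to0$, so we may replace $g$ by $g_k$ in (11).

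For $d=2$, inequality (6) gives $\limsup T_k\|v_k-g_k\|^2\le2D_p(g)$ for every $p\in\mathcal C$. The infimum of the right-hand side is zero, because $J(g)<\infty$.

For $d=3$, take a source element $p=p^\dagger$ in (5) and keep $m$ fixed. We have

$$\langle p_n^\delta-p^\dagger,g^\delta\rangle\le\delta\|p_n^\delta-p^\dagger\|.$$

By (4), the numbers $a_n=\|p_n-p^\dagger\|$ decrease to a limit $a$. Up to the index $n(k)$, the noisy multipliers differ from the exact ones by at most $\delta_kT_k$. Therefore $\limsup T_k^2\|v_k-g_k\|^2\le a_m^2-a^2$. Letting $m\to\infty$ proves (11).

Now we apply Proposition 4.1. In case (a), let $b=p_{n(k)}$ and $\Lambda=T_k\operatorname{osc}g$. Conditions (i) and (ii) hold for large $k$ by (4) and (7). In cases (b) and (c) they hold with $e=0$ and $\Lambda=T_k\operatorname{osc}g_k$. Condition (iii) follows from (11). □

For $E\subset\Omega$, let $\partial E$ be the compact set of points $x\in\overline\Omega$ such that every ball around $x$ meets both $E$ and $\Omega\setminus E$ in positive measure.

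**Corollary 4.3.** *Under the assumptions of Theorem 4.2, $\partial\{v_k>s\}\to\partial\{g>s\}$ in the Hausdorff distance for all but countably many $s$. If the limit is empty, then so are the approximating sets for large $k$.*

*Proof.* We exclude the numbers $\sup_Ug$ and $\inf_Ug$, where $U$ runs through the balls with rational center and radius that meet $\Omega$. Let $s$ be any other level and $x\in\overline\Omega$.

If $x\notin\partial\{g>s\}$, some such ball containing $x$ satisfies $\sup_Ug<s$ or $\inf_Ug>s$. By Theorem 4.2, a fixed neighborhood of $x$ misses $\partial\{v_k>s\}$ for large $k$.

If $x\in\partial\{g>s\}$, every such ball containing $x$ satisfies $\inf_Ug<s<\sup_Ug$. The point $x$ has arbitrarily small open neighborhoods $N$ with $N\cap\Omega$ connected. Since $v_k\to g$ in $L^2$, both $\{v_k>s\}$ and its complement have positive measure in $N\cap\Omega$ for large $k$. Hence $N$ meets $\partial\{v_k>s\}$.

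By compactness of $\overline\Omega$, these two facts give the assertion. □

## 5. Convergence Rates

Under the source condition, the same argument can be bootstrapped to a rate in the maximum norm.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz domain. Let $g\in C^{0,\alpha}(\overline\Omega)$, $0<\alpha\le1$, satisfy the source condition. There is a constant $C$, independent of the step sizes, such that*

$$\boxed{\|u_n^\delta-g\|_\infty\le C\,t_n^{-\alpha/(1+\alpha)}\qquad\text{whenever }t_n\ge1\text{ and }\delta t_n\le\kappa/4.}$$

*If $\delta t_n$ is also bounded away from zero, the error is $\mathcal O(\delta^{\alpha/(1+\alpha)})$.*

*Proof.* Let $\beta=\alpha/(1+\alpha)$, let $L$ be the Hölder constant of $g$, and let $K=\|p^\dagger\|+\kappa$ for a source element $p^\dagger$. In the stated range, (6) gives $\|u_n^\delta-g\|\le K/t_n$.

Suppose that $\|u_j-g\|_\infty\le Mt_j^{-\beta}$ for $j\le n$, and put $R=t_n^{\beta-1}$. Since $\beta\le1/2$,

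$$\|p_n\|_\infty\le M\sum_{j\le n}\tau_jt_j^{-\beta}\le2M/R=:\Lambda.$$

We apply Proposition 4.1 with $b=p_n$ and $\varepsilon=\Theta t_n^{-\beta}$. Condition (i) holds by (4). Condition (ii) holds if $\delta=0$ or $\Theta\ge M$. Condition (iii) holds if $\Theta\ge K\sqrt{(2M+1)/c}$. As $R^\alpha=t_n^{-\beta}$, the conclusion is

$$\|u_n^\delta-g\|_\infty\le(\Theta+3L)\,t_n^{-\beta}.\tag{12}$$

The numbers $M_n=\max_{j\le n}t_j^\beta\|u_j-g\|_\infty$ are finite by (7). Use (7) for the indices with $t_j<1$, and (12) with $\delta=0$ for the others. This gives

$$M_n\le\max\big\{\operatorname{osc}g,\ K\sqrt{(2M_n+1)/c}+3L\big\}.$$

So $M_n\le M$ for a constant $M$ independent of $n$ and of the step sizes. With this $M$, estimate (12) proves the assertion. □

A bump of radius $r$ and height $r^\alpha$ has $L^2$-norm of order $r^{1+\alpha}$. Hence no method achieves a better exponent uniformly on a ball of $C^{0,\alpha}$. We do not claim optimality within the smaller class defined by the source condition.

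## 6. Convergence and Divergence of the Dual Variables

In this section $\Omega$ is again an arbitrary bounded open set. We begin with the positive result.

**Theorem 6.1.** *Let $g\in BV(\Omega)$ take only the values $s_1<\dots<s_m$, and put $E_i=\{g\ge s_i\}$.*

*(i) One has $\sum_n\|p_n-p_{n-1}\|_1\le2\sum_i\operatorname{Per}(E_i)$. Thus $p_n$ converges in $L^1(\Omega)$ to some $\bar p$.*

*(ii) If $g$ satisfies the source condition, then $\bar p\in\partial J(g)$ and*

$$\boxed{\|p_n^\delta-\bar p\|\to0\qquad\text{as }n\to\infty\text{ and }\delta t_n\to0.}$$

*Proof.* We may assume $m\ge2$, and we put $E_{m+1}=\emptyset$.

(i) Let $(E,F)$ be either $(E_i,\{u_n\ge s_i\})$ or $(E_{i+1},\{u_n>s_i\})$. By Lemma 3.1,

$$\int_E(g-u_n)\ge\int_\Omega(\chi_E-\chi_F)(g-u_n)=\int_{E\triangle F}|g-u_n|.\tag{13}$$

A point with $g=s_i\ne u_n$ lies in one of these two symmetric differences. Hence $\|g-u_n\|_1\le2\sum_i\int_{E_i}(g-u_n)$. Multiply by $\tau_n$, sum over $n$, and use $\int_{E_i}p_n\le\operatorname{Per}(E_i)$.

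(ii) By (4), the sequence $p_n$ is bounded in $L^2$. So it converges weakly to $\bar p$, and $\bar p\in\mathcal C$. Inequality (5) gives $\langle p-\bar p,g\rangle\le0$ for all $p\in\mathcal C$. Thus $\bar p\in\partial J(g)$.

Write $D=D_{\bar p}$ and $q_n=p_n-\bar p$. Then

$$\langle q_n,v\rangle\le D(v)\ \text{ for all }v,\qquad\langle q_n,u_n\rangle=D(u_n),\qquad D(E_i)=0.$$

Consider

$$\gamma_n:=-\langle q_n,g\rangle=\sum_{i\ge2}(s_i-s_{i-1})\Big(-\int_{E_i}q_n\Big).$$

Every term is non-negative, and it is non-increasing in $n$ by (13). Furthermore,

$$\|q_{n-1}\|^2-\|q_n\|^2\ge2\tau_n\langle q_n,u_n-g\rangle=2\tau_n\big(D(u_n)+\gamma_n\big).$$

Therefore $\ell_n:=\sum_{k>n}\tau_kD(u_k)\to0$. Since $\gamma_n$ is monotone, also $t_n\gamma_n\to0$.

Fix $N>n$ and $M>0$, and put $T=t_N-t_n$. The function

$$v=\sum_{n<k\le N}\tau_ku_k=p_n-p_N+Tg$$

satisfies $D(v)\le\ell_n$. Testing $q_n$ with $v$ would cost $T\gamma_n$, which is not controlled as $N\to\infty$. We therefore remove the term $Tg$ level by level. Define

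$$v_i=\big[(v-Ts_i)\vee M(2\chi_{E_{i+1}}-1)\big]\wedge M(2\chi_{E_i}-1).$$

By (3), $D(v_i)\le\ell_n$. If $\phi_M$ denotes truncation to $[-M,M]$, then

$$\sum_{i=1}^mv_i=\phi_M(p_n-p_N)+2M\sum_{i\ge2}\chi_{E_i}+\text{const}.$$

Pair this with $q_n$, and let $N\to\infty$ using (i). With $\Delta=\min_i(s_i-s_{i-1})$ we obtain

$$\int_{\{|q_n|\le M\}}q_n^2\le\langle q_n,\phi_M(q_n)\rangle\le m\ell_n+2M\gamma_n/\Delta.$$

Choose $M=2t_n\operatorname{osc}g$. Then the right-hand side tends to zero. By (7) we have $|p_n|\le M/2$. So on $\{|q_n|>M\}$ we have $|\bar p|>M/2$ and $|q_n|\le2|\bar p|$, and the integral of $q_n^2$ over this set tends to zero as well. Thus $\|q_n\|\to0$, and (4) gives the statement for noisy data. □

Part (i) may be compared with the existence of an $L^1$ mean curvature for every set of finite perimeter [3]. The next theorem shows that part (ii) can fail for infinitely many gray values.

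**Theorem 6.2.** *There is a bounded, connected, open set $\Omega\subset\mathbb R^2$ with the following property. For every sequence of step sizes with $t_n\to\infty$ there is $g\in BV(\Omega)$, whose values form a null sequence in $[-1,1]$, such that $\partial J(g)$ contains an element of norm at most $1.01$ and*

$$\boxed{\operatorname{dist}\big(p_n,\partial J(g)\big)\ge\tfrac12\qquad\text{for all }n.}$$

Since $g^\delta=g$ is admissible, no stopping rule turns the ALM into a stable evaluation of $\partial J$ at this $g$. The ROF multiplier $\Pi(\tau g)$, on the other hand, is the Yosida approximation. As $\tau\to\infty$, it converges in norm to the source element of least norm [4, Prop. 2.6].

As in [2, 14], we move the error through infinitely many orthogonal directions, more and more slowly and almost without loss. The difficulty is to do so when only cuts are available as constraints. We first describe a graph and realize it by a domain of rooms and passages.

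Set

$$\eta_k=10^{-4}4^{-k},\quad\mu_1=\eta_1/8,\quad\mu_{k+1}=\eta_k\mu_k,\quad N_k=2\eta_k^{-2},\quad\nu_k=\mu_k^2/N_k,\quad c_k=\mu_k/N_k.$$

The vertices are $S_k$ for $k\ge0$, and $P_{k,j},Q_{k,j},X_{k,j},Y_{k,j}$ for $k\ge1$, $1\le j\le N_k$. Their weights are

$$a(S_k)=\eta_k\mu_{k+1}^2,\qquad a(P_{k,j})=\nu_k,\qquad a(Q_{k,j})=a(X_{k,j})=a(Y_{k,j})=\nu_k/\eta_k.$$

Omitting the index $j$ denotes the union over $j$, and weights are additive. For odd $k$ there are the edges

$$P_{k,j}\to Q_{k,j},\quad P_{k,j}\to S_{k-1},\quad P_{k,j}\to S_k,\quad S_{k-1}\to Y_{k,j},\quad S_k\to Y_{k,j}$$

of capacity $c_k$. There is also an edge $X_{k,j}\to P_{k,j}$ of capacity $3c_k$, or $2c_1$ if $k=1$. For even $k$ all arrows are reversed. We write $c_e$ for the capacity of an edge $e$, and $\nabla_ev$ for the increment of a function $v$ along it.

A *slack* is a finitely supported family $\zeta$ with $0\le\zeta_e\le c_e$. It defines the function

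$$p_\zeta(V)=\frac1{a(V)}\Big(\sum_{e\text{ into }V}(c_e-\zeta_e)-\sum_{e\text{ out of }V}(c_e-\zeta_e)\Big).$$

**Lemma 6.3.** *There is a connected open set $\Omega\subset(0,1)\times(0,10^{-4})$, divided up to a null set into cells indexed by the vertices, and a subset $\Gamma\subset\Omega$ with the following properties.*

*(i) For each cell $V$, $|V\setminus\Gamma|=a(V)$, and $|V\cap\Gamma|$ is below an arbitrarily prescribed positive number.*

*(ii) If $v$ is bounded and constant on cells, then $J(v)=\sum_ec_e|\nabla_ev|$.*

*(iii) For every slack, the function equal to $p_\zeta(V)$ on $V\setminus\Gamma$ and to $0$ on $\Gamma$ belongs to $\mathcal C$. We denote it by $p_\zeta$ again.*

*Proof.* *Rooms.* From bottom to top we stack the strip $S_0$, a first layer, the strip $S_1$, a second layer, and so on, leaving thin gaps between them. The strip $S_k$ has width $1$ and height $a(S_k)$.

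Layer $k$ has height $4\mu_k^2/\eta_k$ and consists of $L_k$ identical periods, where $L_k$ is chosen large below. Each period has $N_k$ slots of width $b=1/(L_kN_k)$. Slot $j$ contains four rectangles of full height with disjoint closures. From left to right they belong to $X_{k,j},P_{k,j},Q_{k,j},Y_{k,j}$ and have widths $b/4,\ \eta_kb/4,\ b/4,\ b/4$. The $L_k$ rooms of a vertex $V$ have total area $a(V)$.

*Passages.* Every edge $e$ of layer $k$ corresponds to $L_k$ gaps, each running along a full side of a room. Let $\ell$ be the length of that side and $\vartheta=c_e/(L_k\ell)$. For horizontal sides, $\vartheta\le4\mu_k/\eta_k\le1/2$. For vertical sides, $\vartheta\le1/2$ if $L_k$ is large.

Divide the side into intervals of equal length $h$. Over each interval, bridge the gap by the neck

$$|x|<\varrho(y)/2,\qquad\varrho(y)=\min\big\{h,\ \vartheta h\cosh(y/(\vartheta h))\big\}.$$

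Here $x$ runs along the gap and $y$ across it, both measured from the center. We take $h$ so small that $\varrho=h$ near both ends of the neck.

Let $\Gamma$ be the union of the necks, and let $\Omega$ be the interior of the union of the closed rooms, strips and necks. Each half of a neck is assigned to the adjacent cell. With thin enough gaps, $\Omega$ has the stated size and (i) holds. The waists $y=0$ belonging to $e$ have total length $c_e$, which gives (ii).

*Vector fields.* We construct $z$ with $|z|\le1$ and $-\operatorname{div}z=p_\zeta$. For an edge $e$ let $\beta=\vartheta(1-\zeta_e/c_e)$, and orient $y$ along $e$. In its necks set

$$z=\frac{\beta h}{\varrho}\Big(\frac{x\varrho'}{\varrho},\,1\Big).$$

This field is divergence free and tangent to the walls. Its normal component at both ends is $\beta$. Since $1+\frac14\sinh^2\le\cosh^2$, we have $|z|\le\beta/\vartheta\le1$.

In a room, let each component of $z$ interpolate affinely between the normal components prescribed on the two opposite sides, with the value zero on walls. The divergence is constant, and each component is at most $1/2$ in modulus.

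In the strip $S_k$, let $\beta_0(x)$ and $\beta_1(x)$ be the upward components prescribed on the bottom and the top. They are step functions bounded by $1/2$, with periods $1/L_k$ and $1/L_{k+1}$. For $k=0$ we have $\beta_0=0$. Let $z_2$ interpolate affinely between them, and let

$$z_1(x)=-\frac1{a(S_k)}\int_0^x\Big(\beta_1-\beta_0-\int_0^1(\beta_1-\beta_0)\Big).$$

Again the divergence is constant. Moreover $z_1(0)=z_1(1)=0$, and $|z_1|\le1/2$ if $L_k$ and $L_{k+1}$ are large.

The normal components match on all interfaces and vanish on the walls, and $\sum_ec_e<\infty$. Applying the Gauss–Green formula piece by piece gives

$$\langle p_\zeta,v\rangle=\int_\Omega z\cdot\nabla v\le J(v)$$

for smooth bounded $v\in W^{1,1}(\Omega)$. The computation below shows that $p_\zeta\in L^2(\Omega)$. Strict approximation [1, Thm. 3.9] and truncation extend the inequality to all $v\in L^2(\Omega)$. □

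Let $p^\dagger$ be the function $p_\zeta$ for $\zeta=0$. It vanishes on all $S_k$ and on $P_k$ for $k\ge2$; this is the purpose of the vertices $X$ and $Y$. It equals $-1/\mu_1$ on $P_1$. Its squared norm on $Q_k\cup X_k\cup Y_k$ is at most $14\eta_k$. Thus $\|p^\dagger\|\le1.01$.

For bounded, cellwise constant $v$ we have $\langle p_\zeta,v\rangle=\sum_e(c_e-\zeta_e)\nabla_ev$. Therefore Lemma 6.3 gives

$$\nabla_ev\ge0\ \text{ and }\ \zeta_e\nabla_ev=0\ \text{ for all }e\quad\Longrightarrow\quad p_\zeta\in\partial J(v).\tag{14}$$

*Proof of Theorem 6.2.* For $0<\theta_k\le1/\mu_k$, put the slack $\nu_k\theta_k$ on all edges between $P_k$ and $Q_k$, and zero elsewhere. This gives $p_\zeta=p^\dagger+q_k$ with

$$q_k=(-1)^{k-1}\theta_k(\chi_{P_k}-\eta_k\chi_{Q_k})\chi_{\Omega\setminus\Gamma}.$$

We start with $\theta_1=1/\mu_1$. Then

$$\|p^\dagger+q_1\|\le\Big(14\sum_{k\ge1}\eta_k\Big)^{1/2}<0.03.\tag{15}$$

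*Step 1: a path from $q_k$ almost to $q_{k+1}$.* Let $k$ be odd; for even $k$ all arrows and signs are reversed. Write $\theta,\nu,N$ for $\theta_k,\nu_k,N_k$. Let $Z=S_k\cup P_{k+1}$ and $a=a(Z)=(1+\eta_k)\mu_{k+1}^2$.

Set $\lambda_0=0$. For $j=1,\dots,N$ and $\lambda\ge\lambda_{j-1}$ define

$$\xi_j(\lambda)=(\theta+\lambda_{j-1}-\lambda)_+,\qquad\omega_j(\lambda)=\nu\sum_{i\le j}\xi_i(\lambda)-a\lambda.$$

The function $\omega_j$ decreases strictly from $\omega_j(\lambda_{j-1})=\nu\theta$, and we let $\lambda_j$ be its zero.

The *leg* $(k,j)$ is the following family of slacks, for $\lambda\in[\lambda_{j-1},\lambda_j]$:

| edge | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $P_{k,i}\to Q_{k,i}$ | $0$ | $\omega_j$ | $\nu\theta$ |
| $P_{k,i}\to S_k$ | $\nu\xi_i$ | $\nu\xi_j-\omega_j$ | $0$ |

Each edge $S_k\to P_{k+1,i}$ has slack $\nu_{k+1}\lambda$, and all other edges have slack zero.

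The entry $\nu\xi_j-\omega_j=a\lambda-\nu\sum_{i<j}\xi_i$ increases from zero. So all entries of the table lie in $[0,\nu\theta]\subset[0,c_k]$, and consecutive legs join continuously. Off $\Gamma$, the function $p_\zeta-p^\dagger$ equals $-\lambda$ on $Z$ and $-\omega_j/a(Q_{k,j})$ on $Q_{k,j}$. On $P_{k,i}$ it equals $\xi_i$ for $i\le j$ and $\theta$ for $i>j$.

Let $\mathcal E(\lambda)$ be the squared norm of $p_\zeta-p^\dagger$ on $P_k\cup Z$. Then $\mathcal E(0)=\theta^2\mu_k^2\le1$, and on leg $j$

$$\mathcal E'(\lambda)=-2\omega_j(\lambda)\in[-2c_k,0].$$

Hence $a\lambda^2\le1$ and $\lambda\le1/\mu_{k+1}$. In particular, the slack $\nu_{k+1}\lambda\le c_{k+1}$ is admissible. The total decrease of $\mathcal E$ is at most $2c_k/\mu_{k+1}=\eta_k$.

At the end point $\lambda=\lambda_N$ we have

$$\nu\sum_i\xi_i^2\le\theta a\lambda_N\le\theta\sqrt a\le2\eta_k,\qquad a(S_k)\lambda_N^2\le\eta_k.$$

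So almost all of the norm has moved to $P_{k+1}$. Put $\theta_{k+1}=\lambda_N$. The part of $q_{k+1}$ on $Q_{k+1}$ has squared norm at most $\eta_{k+1}$. We conclude that, at the end point,

$$\|p_\zeta-p^\dagger-q_{k+1}\|\le2\sqrt{\eta_k},\qquad\theta_k^2\mu_k^2-4\eta_k\le\theta_{k+1}^2\mu_{k+1}^2\le1.\tag{16}$$

This defines all $\theta_k$. The $q_k$ have disjoint supports, and $\|q_k\|^2\ge0.999$.

*Step 2: the legs as trajectories.* On leg $(k,j)$ let $W$ be the union of $Q_{k,j}$, $Z$, and those $P_{k,i}$ with $i\le j$ and $\xi_i(\lambda)>0$. This set shrinks as $\lambda$ grows, and it always contains $P_{k,j}$.

Let $\lambda=\lambda(\sigma)$ start at $\lambda_{j-1}$ and move with speed $\lambda'=a(Q_{k,j})/a(W)$. Put $w(\sigma)=\lambda'\chi_W$. The value $\lambda_j$ is reached at a finite time $\sigma_{k,j}$, which depends only on the graph. For later times keep $\lambda=\lambda_j$ and put $w=\chi_{Q_{k,j}}$. Then $0\le w\le1$. Differentiating the values found in Step 1 gives

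$$\frac{d}{d\sigma}p_{\zeta(\sigma)}=\big(\chi_{Q_{k,j}}-w(\sigma)\big)\chi_{\Omega\setminus\Gamma}.\tag{17}$$

For even $k$, both $w$ and $\chi_{Q_{k,j}}$ change sign.

Call an edge *closed* on this leg if it is of one of three types:

- it meets a vertex $X$ or $Y$;
- it joins $P_{k'}$ and $S_{k'-1}$ with $k'\le k$;
- it joins $P_{k',i}$ and $Q_{k',i}$ with $(k',i)$ lexicographically before $(k,j)$.

Closed edges have slack zero. Every edge that leaves $W$ is closed, so $\nabla_ew\ge0$ on all other edges. The table and the monotonicity of $W$ also show that

$$\zeta_e(\sigma')\,\nabla_ew(\sigma)=0\qquad\text{for all edges and all }\sigma\le\sigma'.\tag{18}$$

We now fix the domain. By Lemma 6.3(i) we can arrange that

$$\sum_{k,j}\sigma_{k,j}\,\big|\Gamma\cap(Q_k\cup P_k\cup S_k\cup P_{k+1})\big|^{1/2}\le0.01.\tag{19}$$

*Step 3: the image.* Put $Q_{k,0}=S_{k-1}\cup P_{k-1}$, with $P_0=\emptyset$. Enumerate the pairs $(k,j)$, $0\le j\le N_k$, lexicographically by $l=1,2,\dots$, and set

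$$h_0=\sum_k(-1)^{k-1}(\chi_{Y_k}-\chi_{X_k}),\qquad h_l=(-1)^{k-1}\chi_{Q_{k,j}}.$$

These functions have disjoint supports. For numbers $\varepsilon_0=1$ and $0<\varepsilon_{l+1}\le\varepsilon_l/2$, let

$$f_l=\sum_{i\le l}\varepsilon_ih_i,\qquad g=\sum_i\varepsilon_ih_i.$$

On the edges between $P_k$ and $S_k$, all $h_i$ are constant. On any other edge, the first nonzero increment $\nabla_eh_i$ equals $+1$, and the later ones have modulus at most $1$. Hence $\nabla_eg\ge0$ for all $e$. By (14), $p^\dagger\in\partial J(g)$.

Let $l=(k,j)$ with $j\ge1$. The closed edges are exactly those on which some $h_i$ with $i<l$ is not constant. On such an edge the first increment also dominates that of $\varepsilon_lw$. Thus $f_{l-1}+\varepsilon_lw(\sigma)$ has non-negative increments on all edges. By (14) and (18),

$$p_{\zeta(\sigma')}\in\partial J\big(f_{l-1}+\varepsilon_lw(\sigma)\big)\qquad\text{for }\sigma\le\sigma'.\tag{20}$$

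We choose $\varepsilon_l$ and indices $n_l$ recursively, starting with $n_0=0$ and $\varepsilon_1=1/2$. If $j=0$, put $n_l=n_{l-1}$. Otherwise take $n_l$ so large that $\varepsilon_l(t_{n_l}-t_{n_{l-1}})\ge\sigma_{k,j}$. Then take $\varepsilon_{l+1}\le\varepsilon_l/2$ so small that $2t_{n_l}\varepsilon_{l+1}\le0.01\cdot2^{-l}$. This ensures

$$\sum_lt_{n_l}\|g-f_l\|\le0.01.\tag{21}$$

*Step 4: the ALM follows the path.* On leg $l$, for $n_{l-1}\le n\le n_l$, let $\tilde p_n$ be $p_{\zeta(\sigma)}$ at the time $\sigma=\varepsilon_l(t_n-t_{n_{l-1}})$. For $n>n_{l-1}$, let $v_n$ be the mean of $f_{l-1}+\varepsilon_lw$ between the times belonging to $n-1$ and $n$.

By (20) and convexity, $\tilde p_n\in\partial J(v_n)$. Integrating (17) gives

$$\tilde p_n=\tilde p_{n-1}+\tau_n(g-v_n)-r_n,\qquad r_n=\tau_n(g-f_l)+\tau_n(f_l-v_n)\chi_\Gamma.$$

By (2), this means that $\tilde p_n=\Pi(\tilde p_{n-1}+\tau_ng-r_n)$. Therefore

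$$\|p_n-\tilde p_n\|\le\|p_{n-1}-\tilde p_{n-1}\|+\|r_n\|.$$

By (19) and (21), the sum of $\|r_n\|$ over all legs is at most $0.02$. The initial error is below $0.03$ by (15). The jumps (16) between successive values of $k$ add up to at most $0.02$. So there are indices $m_k\to\infty$ with

$$\|p_{m_k}-p^\dagger-q_k\|\le0.07.$$

Since $\|q_k-q_{k+1}\|>1.41$, we have $\|p_{m_k}-p_{m_{k+1}}\|>1.2$.

Finally, let $p\in\partial J(g)$ and $n\ge0$. Choose $k$ with $m_k\ge n$. By (4),

$$2\|p_n-p\|\ge\|p_{m_k}-p\|+\|p_{m_{k+1}}-p\|>1.2 .$$

This proves the theorem, even with $0.6$ in place of $1/2$. □

## 7. Evolution Equations

The continuous counterpart of (1) is the inverse total variation flow

$$p'(t)=g^\delta-u(t),\qquad p(t)\in\partial J(u(t)),\qquad p(0)=0.\tag{22}$$

It has a unique Lipschitz solution $p$. The relations (22) hold wherever $p$ is differentiable, and $\|p'\|$ is non-increasing [4, Thm. 3.1]. We consider $u(t)$ at these points only.

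**Theorem 7.1.** *Theorems 4.2, 5.1 and 6.1 and Corollary 4.3 hold for (22) under the same assumptions, with $t$ in place of $t_n$ and integrals in place of sums. On the domain of Theorem 6.2 there is an image $g$ satisfying the source condition for which the flow with exact data obeys $\operatorname{dist}(p(t),\partial J(g))\ge1/2$ for all $t$.*

*Proof.* The proofs of the positive results use the iteration only through (4), (5), (7), the first inequality in Lemma 3.1(ii), and the update rule. We check their continuous versions.

The estimates (4) follow from the monotonicity of $\partial J$.

If $F$ is $p(t)$-tight, then $\sigma\mapsto\int_Fp(\sigma)$ is maximal at $\sigma=t$. Hence $\int_Fu(t)=\int_Fg^\delta$, and (7) follows as before.

In the same way $\langle p',u\rangle=0$, so $\frac d{dt}\langle p,g^\delta\rangle=\|p'\|^2$. For $\hat p\in\mathcal C$ and almost every $\sigma\le t$ we get

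$$\frac12\frac d{d\sigma}\|p(\sigma)-\hat p\|^2\le\langle p(\sigma)-\hat p,g^\delta\rangle\le\langle p(t)-\hat p,g^\delta\rangle-(t-\sigma)\|p'(t)\|^2.$$

Integration in $\sigma$ gives (5).

For the last assertion take the image of Theorem 6.2 for $\tau_n\equiv1$. By [12, Prop. 7.1(ii)], $\|p(n)-p_n\|\le\|g\|/\sqrt2$ for all $n$. Since $|g|\le1$ and $|\Omega|\le10^{-4}$, this is less than $0.01$. Thus $\operatorname{dist}(p(n),\partial J(g))\ge0.59$ for all $n$, and the distance is non-increasing in $t$. □

## 8. Conclusion

For total variation denoising, the order structure of the functional gives information that the general convex theory of the ALM does not provide. On planar Lipschitz domains, suitably stopped iterates recover all but countably many level lines of every bounded image of bounded variation. No source condition is needed for this.

Under the source condition, the multipliers evaluate $\partial J$ stably at images with finitely many gray values. With infinitely many values and an irregular domain they can fail to do so. The stable evaluation property of the quadratic theory therefore does not extend to the total variation in full generality.

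Two questions remain open. We do not know whether the multipliers can diverge in norm on a Lipschitz domain when the source condition holds. We also do not know whether the local maximum principle holds for $d=3$ without the source condition, or for $d\ge4$.
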